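# A SHORT CONVERGENCE PROOF FOR A $T_k$-BASED NONMONOTONE TRUST-REGION ALGORITHM IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Peng, Ren, Singh, and Köbis that the accumulation points of their $T_k$-based nonmonotone trust-region algorithm are Pareto critical. As in their analysis, the objectives are $C^2$, the averaging weights stay away from one, the correction terms are absolutely summable, and the line-search steps stay away from zero and satisfy the Armijo condition for all objectives at once. The proof follows one objective and tests the subproblem with one fixed direction. It needs neither a bounded level set nor continuity of the subproblem value, and it applies whether or not a rejected step reduces the radius. If the step length is instead the minimum of separately computed Armijo steps, the conclusion remains true when the weights also stay away from zero, but it can fail for zero weights.

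**Keywords.** Armijo condition; Global convergence; Multiobjective optimization; Nonmonotone trust-region method; Pareto criticality.

**2020 MSC.** 90C29, 90C30, 65K05.

## 1. INTRODUCTION

This paper concerns the problem $\min_{x\in\mathbb R^n}F(x)$, where $F=(F_1,\dots,F_m)^\top$ has twice continuously differentiable, possibly nonconvex, components. The basic guarantee sought from a descent method for this problem is that no accumulation point of its iterates admits a direction of descent for all objectives.

Fliege and Svaiter [5] proved such a guarantee for steepest descent, and Carrizo et al. [2] developed a trust-region method for the nonconvex case. Nonmonotone methods compare a trial value with a reference value built from earlier iterates, such as the maximum of Grippo et al. [7] or the average of Zhang and Hager [13]. Multiobjective versions were studied by Mita et al. [8] and Pinheiro and Grapiglia [10] for line searches, and by Ramirez and Sottosanto [11] and Ghalavand et al. [6] for trust regions. The reference value $T_k$ is due to Ahookhosh and Ghaderi [1]. Their scalar analysis bounds it by a max-type term, proves a lower-limit result, and then strengthens that result to a limit.

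**Motivations and contributions.** Peng et al. [9] combined $T_k$ with a multiobjective trust-region step and a backtracking line search. Their main result, [9, Theorem 4.1], asserts under five assumptions that all accumulation points are Pareto critical. Its proof, the only one we know, uses ten lemmas and a theorem on the subproblem, including continuity of its optimal value, for which it refers to [2].

Our argument is that the iterates cannot keep returning to a noncritical point. Each visit costs the first objective a fixed multiple of the current radius, and the total cost is finite. This paper contributes the following.

- We prove the theorem from two short lemmas, using three of the five assumptions: weights bounded away from one, summable corrections, and step lengths bounded away from zero. As in the proofs of [9], the step length must satisfy the Armijo condition for all objectives. The level-set estimates and the continuity theorem are not needed.
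- The proof also covers radii that shrink after rejected steps, a case that continuity for a fixed radius does not settle.
- The algorithm printed in [9] takes the minimum of separate Armijo steps, which need not satisfy the common condition. For that rule we prove the theorem when the weights are also bounded away from zero, and we give a counterexample with zero weights.

The individual devices are known. Lemma 4.1 is the telescoping estimate for averaged reference values [4, 13], which also underlies [9, Lemmas 4.9 and 4.10]. That one objective suffices in such an estimate is visible in [10, Theorem 3.6], and an accumulation point replaces a lower bound on the objectives in [5]. Lemma 4.2 is a local form of the Cauchy decrease, and confining the iterates by summable radii is a classical trust-region argument [3, 12]. No result from these works is used in our proofs.

Section 2 fixes the notation, and Section 3 recalls the algorithm. The proof is in Section 4. Section 5, on which that proof does not depend, treats the componentwise step-length rule. Section 6 concludes.

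## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The index $i$ ranges over $\{1,\dots,m\}$. The problem is

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i\in C^2(\mathbb R^n). \tag{2.1}$$

**Definition 2.1.** [5] A point $x^*$ is *Pareto critical* for (2.1) if every $v\in\mathbb R^n$ satisfies $\max_i\nabla F_i(x^*)^\top v\ge 0$.

## 3. THE NONMONOTONE TRUST-REGION ALGORITHM

Given an iterate $x_k$ and a radius $\Delta_k>0$, put $m_k^i(d)=\nabla F_i(x_k)^\top d+\frac12 d^\top\nabla^2F_i(x_k)d$. Let $(\phi_k,d_k)$ be a solution of

$$\min_{t,d}\ t\quad\text{subject to}\quad m_k^i(d)\le t,\quad \nabla F_i(x_k)^\top d\le t\quad\text{for all } i,\qquad \|d\|\le\Delta_k. \tag{3.1}$$

A solution exists, since (3.1) amounts to minimizing a continuous function over a closed ball. As $(0,0)$ is feasible, $\phi_k\le0$. The constraints therefore give

$$-m_k^i(d_k)\ge|\phi_k|,\qquad -\nabla F_i(x_k)^\top d_k\ge|\phi_k|. \tag{3.2}$$

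**3.1. Reference values and acceptance tests.** Fix an integer $N\ge0$ and weights $\eta_k\in[0,1)$. For $k<N$, the reference value $T_{i,k}$ is the largest value of $F_i$ over a window of recent iterates that includes $x_k$. For $k\ge N$, starting from $\bar T_{i,N}=F_i(x_N)$, set

$$T_{i,k}=\max\{\bar T_{i,k},F_i(x_k)\},\qquad \bar T_{i,k+1}=(1-\eta_k)F_i(x_{k+1})+\eta_k\bar T_{i,k}+e_{i,k+1}, \tag{3.3}$$

where the correction terms are

$$e_{i,k}=\eta_{k-1}\cdots\eta_{k-N-1}\big(F_i(x_{k-N})-F_i(x_{k-N-1})\big),\qquad k\ge N+1.$$

In particular, $T_{i,k}\ge F_i(x_k)$ for all $k$. The method uses the ratios

$$r_k^i=\frac{T_{i,k}-F_i(x_k+d_k)}{-m_k^i(d_k)}$$

and the Armijo condition

$$F_i(x_k+\alpha d_k)\le T_{i,k}+\sigma\alpha\nabla F_i(x_k)^\top d_k. \tag{3.4}$$

**Algorithm 1** [9]

**Step 1 (Initialization).** Fix $x_0$, $0<\Delta_0<\Delta_{\max}$, $0<\mu_1<\mu_2<1$, $0<\gamma_1<1<\gamma_2$, $\sigma\in(0,\frac12)$, $\zeta\in(0,1)$, and $\varepsilon\ge0$. Put $k=0$.

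**Step 2 (Trial step).** Solve (3.1). Stop if $\phi_k=0$ or $|\phi_k|<\varepsilon$.

**Step 3 (Acceptance).** If $\min_i r_k^i\ge\mu_1$, put $\alpha_k=1$. In this case, put $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$ when $\min_i r_k^i\ge\mu_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 4 (Rejection).** If $\min_i r_k^i<\mu_1$, let $\alpha_k$ be the largest $\alpha\in\{1,\zeta,\zeta^2,\dots\}$ that satisfies (3.4) for all $i$. Take $\Delta_{k+1}\in\{\Delta_k,\gamma_1\Delta_k\}$.

**Step 5 (Update).** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

If the algorithm does not stop, both quantities in (3.2) are positive. Hence the ratios are defined. Since $\sigma<1$ and $T_{i,k}\ge F_i(x_k)$, condition (3.4) holds for all small $\alpha>0$, so the line search is finite.

**Remark 3.1.** We have added the option $\varepsilon=0$. Two other points of the description in [9] need comment.

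(a) There, the line search jumps over the radius update, so the radius is never reduced. Yet the update formula prescribes $\gamma_1\Delta_k$ after a rejection. Step 4 allows both readings.

(b) There, the step length is printed as

$$\alpha_k=\min_i\alpha_{k,i},\qquad \alpha_{k,i}=\max\{\zeta^j:\ j\ge0,\ \text{(3.4) holds for the index } i \text{ with }\alpha=\zeta^j\}. \tag{3.5}$$

The analysis, however, takes $\alpha_k$ to satisfy (3.4) for all $i$; see [9, Lemmas 4.2, 4.4, and 4.8]. Whenever (3.5) has this property, it equals the step length of Step 4, because no common step exceeds any $\alpha_{k,i}$. We follow the analysis. Example 5.1 shows that the theorem would otherwise be false as stated.

## 4. CONVERGENCE ANALYSIS

Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. We use the following hypotheses.

**Assumption 4.1.** There is $\eta_{\max}<1$ with $\eta_k\le\eta_{\max}$ for all $k$.

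**Assumption 4.2.** For each $i$, $E_i:=\sum_{k>N}|e_{i,k}|<\infty$.

**Assumption 4.3.** There is $\alpha_{\min}>0$ with $\alpha_k\ge\alpha_{\min}$ for all $k$.

These are Assumptions 4.4, 4.5, and 4.3 of [9], respectively. We do not require a bounded level set, uniform bounds on the derivatives, or lower bounds on the objectives.

Put $\delta_k=T_{1,k}-F_1(x_{k+1})$. An accepted step gives $\delta_k\ge-\mu_1m_k^1(d_k)$, and a rejected one gives $\delta_k\ge-\sigma\alpha_k\nabla F_1(x_k)^\top d_k$. By (3.2),

$$\delta_k\ge\min\{\mu_1,\sigma\alpha_k\}\,|\phi_k|>0. \tag{4.1}$$

The first lemma bounds the total of these decreases.

**Lemma 4.1.** *If Assumptions 4.1 and 4.2 hold and $\{x_k\}$ has an accumulation point $x^*$, then $\sum_k\delta_k<\infty$.*

*Proof.* Let $k\ge N$. Since $F_1(x_{k+1})=T_{1,k}-\delta_k$ and $\bar T_{1,k}\le T_{1,k}$, (3.3) shows that both $F_1(x_{k+1})$ and $\bar T_{1,k+1}$ are at most $T_{1,k}-(1-\eta_{\max})\delta_k+|e_{1,k+1}|$. So is their maximum $T_{1,k+1}$. Summing gives

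$$(1-\eta_{\max})\sum_{k=N}^{K-1}\delta_k\le T_{1,N}-T_{1,K}+E_1\le T_{1,N}-F_1(x_K)+E_1 .$$

The right-hand side stays bounded as $K\to\infty$ along a subsequence with $x_K\to x^*$. □

The second lemma tests (3.1) with a fixed direction.

**Lemma 4.2.** *If $x^*$ is not Pareto critical, then there are $c>0$ and an open ball $B$ centered at $x^*$ such that $|\phi_k|\ge c\Delta_k$ whenever $x_k\in B$.*

*Proof.* Take $v$ with $\nabla F_i(x^*)^\top v<0$ for all $i$, and put

$$\psi_i(x)=\nabla F_i(x)^\top v+\tfrac12\Delta_{\max}\,|v^\top\nabla^2F_i(x)v|.$$

After replacing $v$ by a small positive multiple, we have $\|v\|\le1$ and $\psi_i(x^*)<0$ for all $i$. By continuity, there are $c>0$ and a ball $B$ about $x^*$ on which every $\psi_i\le-c$. Since $\Delta_k\le\Delta_{\max}$, the pair $(t,d)=(-c\Delta_k,\Delta_kv)$ is feasible for (3.1) whenever $x_k\in B$. Hence $\phi_k\le-c\Delta_k$. □

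**Theorem 4.1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, and let Assumptions 4.1–4.3 hold. Then all its accumulation points are Pareto critical for (2.1).*

*Proof.* Suppose that an accumulation point $x^*$ is not Pareto critical, and take $c$ and $B$ from Lemma 4.2. By (4.1), $\delta_k\ge c\min\{\mu_1,\sigma\alpha_{\min}\}\Delta_k$ whenever $x_k\in B$. Lemma 4.1 then gives

$$\sum_{k:\ x_k\in B}\Delta_k<\infty. \tag{4.2}$$

This sum has infinitely many terms. If the radius is never reduced, each term is at least $\Delta_0$, which is already a contradiction.

In general, let $\rho$ be the radius of $B$. Since $x^*$ is an accumulation point, (4.2) provides an index $K$ with

$$\|x_K-x^*\|+\sum_{k\ge K:\ x_k\in B}\Delta_k<\rho .$$

As $\|x_{k+1}-x_k\|\le\Delta_k$, induction gives $x_k\in B$ for all $k\ge K$. Thus $\Delta_k\to0$ by (4.2).

Let $L>0$ bound all $\|\nabla^2F_i\|$ on the closed ball of radius $\rho+\Delta_{\max}$ about $x^*$. For $k\ge K$, Taylor's formula gives $F_i(x_k+d_k)\le T_{i,k}+m_k^i(d_k)+L\Delta_k^2$. Since $-m_k^i(d_k)\ge c\Delta_k$, we obtain $r_k^i\ge1-L\Delta_k/c$ for all $i$. So every sufficiently late trial step is accepted, and the positive sequence $\{\Delta_k\}$ is eventually nondecreasing. This contradicts $\Delta_k\to0$. □

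**Remark 4.1.** Assumption 4.3 can be omitted from Theorem 4.1. It was used only when $x_k\in B$, and there it holds automatically. Indeed, for such $k$ and $\alpha\in(0,1]$,

$$F_i(x_k+\alpha d_k)\le T_{i,k}+\alpha\nabla F_i(x_k)^\top d_k+\tfrac12L\alpha^2\Delta_k^2,\qquad -\nabla F_i(x_k)^\top d_k\ge c\Delta_k .$$

Hence (3.4) holds for all $i$ when $\alpha\le\bar\alpha:=\min\{1,\,2(1-\sigma)c/(L\Delta_{\max})\}$, and so $\alpha_k\ge\zeta\bar\alpha$.

**Remark 4.2.** The proof in [9] passes from $\phi_k\to0$ to criticality by treating $\phi_k$ as a continuous function of $x_k$ alone. However, (3.2) gives $|\phi_k|\le\Delta_k\|\nabla F_1(x_k)\|$, so shrinking radii could drive $\phi_k$ to zero near any point. The last two paragraphs of our proof serve only to exclude this.

## 5. THE COMPONENTWISE STEP-LENGTH RULE

In this section, the step length in Step 4 is computed by (3.5). The theorem survives for weights bounded away from zero, such as the choice $\eta_k=0.5$ in the experiments of [9].

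**Proposition 5.1.** *Let Assumptions 4.1–4.3 hold, and let $\eta_k\ge\eta_{\min}>0$ for all $k$. Then the conclusion of Theorem 4.1 holds for the rule (3.5).*

*Proof.* Redefine $\delta_k=\max_i\big(T_{i,k}-F_i(x_{k+1})\big)$. Then (4.1) still holds, because after a rejection $\alpha_k$ satisfies (3.4) for an index attaining the minimum in (3.5).

Put $u_{i,k}=|F_i(x_{k+1})-F_i(x_k)|$ and, for $k\ge N$, $s_{i,k}=|\bar T_{i,k}-F_i(x_k)|$. Since $|e_{i,k+N+1}|\ge\eta_{\min}^{N+1}u_{i,k}$, Assumption 4.2 gives $\sum_ku_{i,k}<\infty$. By (3.3),

$$s_{i,k+1}\le\eta_{\max}s_{i,k}+u_{i,k}+|e_{i,k+1}|.$$

Summing from $s_{i,N}=0$ yields $(1-\eta_{\max})\sum_ks_{i,k}\le\sum_ku_{i,k}+E_i<\infty$. As $\delta_k\le\sum_i(s_{i,k}+u_{i,k})$ for $k\ge N$, we obtain $\sum_k\delta_k<\infty$. This replaces Lemma 4.1, and the proofs of Lemma 4.2 and Theorem 4.1 apply unchanged. □

The extra condition on the weights cannot simply be deleted, under either reading of the radius update.

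**Example 5.1.** Let $f$ be a monic polynomial of degree $14$ with the following data.

| $x$ | $-5$ | $-3$ | $-1$ | $1$ | $3$ | $5$ |
|---|---|---|---|---|---|---|
| $f(x)$ | $10$ | $4$ | $6$ | $2$ | $8$ | $0$ |
| $f'(x)$ | | $-1$ | $1$ | $-1$ | $1$ | |
| $f''(x)$ | | $1/4$ | $1/4$ | $1/4$ | $1/4$ | |

To obtain it, add $(x^2-1)^3(x^2-9)^3(x^2-25)$ to the Hermite interpolant of these fourteen values. Put $F(x)=(f(x),f(-x))^\top$. Take $N=0$ and $\eta_k=0$, so that $e_{i,k}=0$ and $T_{i,k}=F_i(x_k)$. Let $x_0=-3$, $\Delta_0=4$, $\Delta_{\max}=8$, $\gamma_1=\zeta=\frac12$, $\gamma_2=2$, and $\varepsilon<2$. The parameters $\mu_1,\mu_2,\sigma$ may take any admissible values.

At $x=-3$ and at $x=1$, both models equal $-d+d^2/8$. For any radius at least $4$, the unique solution of (3.1) is therefore $(t,d)=(-2,4)$. Since $F(-3)=(4,8)^\top$ and $F(1)=(2,6)^\top$, both ratios at $k=0$ equal $1$. Thus $x_1=1$ and $\Delta_1=8$.

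The next trial step is rejected, since $F(5)=(0,10)^\top$. The first objective satisfies (3.4) with $\alpha=1$, as $0\le2-4\sigma$. The second fails with $\alpha=1$ and succeeds with $\alpha=\frac12$, as $F_2(3)=4\le6-2\sigma$. Hence (3.5) gives $x_2=3$, with $\Delta_2\in\{4,8\}$, although $F_1$ has risen from $2$ to $8$.

The reflection $x\mapsto-x$ exchanges the two objectives, so the iterates repeat the cycle $-3,1,3,-1$ forever. At each of these points $F_1'=F_2'\ne0$, so none is Pareto critical. Nevertheless, all hypotheses of [9] hold. The objectives are coercive polynomials, so they are bounded below and have compact level sets, on which their derivatives are bounded. Moreover, $\alpha_k\ge\frac12$, and the weights and corrections vanish.

## 6. CONCLUSION

For $C^2$ objectives, weights bounded away from one, and summable corrections, the convergence theorem of [9] follows from a telescoping estimate for one objective and a test of the subproblem with one direction, provided that the line search enforces the Armijo condition for all objectives. A short confinement argument covers shrinking radii. For the componentwise rule (3.5), the theorem holds when the weights and step lengths are also bounded away from zero, and it can fail for zero weights. We therefore recommend the common line search of Step 4.
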